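\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\eps}{\epsilon}

\title{A nonlinear separation principle for mean field games\\ with common noise and partial information}
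\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cerenzia and Palmer proved a separation principle for mean field games with common noise and partial information when the data are linear-quadratic and the initial law is Gaussian. We prove one for nonlinear drifts and sensors, nonconvex costs, and arbitrary initial laws. The control is bounded, enters additively at quadratic cost, and may be privately randomized. The state costs are bounded, the data have bounded Lipschitz gradients, and the volatilities are constant and may be degenerate. We show that the excess cost of every strategy is exactly half its squared $L^2$ distance from a feedback of the player's filter and the common noise, although the value function need not be differentiable. When players interact only through monotone costs, an equilibrium flow adapted to the common noise exists on every horizon. Under a mild strictness condition, all equilibria use one deterministic feedback of the filter and of the distribution of filters. If the costs are also smooth in the measure, every $\eps$-Nash equilibrium of the $N$-player game follows this feedback with average squared error $O(\eps+1/N)$. By a separate argument, we remove the Gaussian assumption from the linear-quadratic theorem, for every initial law with finite second moment.
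\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns mean field games in which each player sees a common noise and a noisy signal of her own state, but not the state itself. A \emph{separation principle} says that such a player can first filter and then act on the output of the filter. The difficulty is that, when the sensor is nonlinear, her actions also change the quality of her information. Her problem is then not convex, its state variable is a probability measure, and its value function may have kinks.

Our starting point is the Separation Principle of Cerenzia--Palmer \cite{CP}. They formulate the game for general data and solve it for linear dynamics, a linear sensor, quadratic costs and a Gaussian initial law. The equilibrium control is
\begin{equation}\label{CPformula}
\alpha_t=-\int_{\R^d}\partial_xu_t(x)\,\eta_t(dx)=-\Gamma_t\bar\eta_t-\Lambda^0_t\bar\mu_t .
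\end{equation}
Here $u_t$ is the cost-to-go, the \emph{belief} $\eta_t$ is the conditional law of the player's state, $\mu_t$ is the distribution of the population, bars denote means, and $\Gamma,\Lambda^0$ are the gains of the fully observed game. They leave open whether the Gaussian assumption can be dropped. For nonlinear data they prove a verification theorem that presupposes a smooth solution of a lifted system of PDEs.

The linear-quadratic-Gaussian game with common noise was also solved by Bensoussan--Feng--Huang \cite{BFH}. Nonlinear partially observed games without common noise are treated by \c{S}en--Caines \cite{SC} and, in discrete time, by Saldi--Ba\c{s}ar--Raginsky \cite{SBR}. More recently, Zhang--Zhang--Yao \cite{ZZY} constructed weak equilibria for players who use only their current observation. As they note, the separation principle does not apply directly in that setting. Other forms of incomplete information appear in Bertucci \cite{Be} and Souganidis--Zariphopoulou \cite{SZ}. We know of no earlier existence and separation theorem for the nonlinear continuous-time game with common noise, private signals and perfect recall.

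For a single controller, the subject goes back to Wonham \cite{Wo}. We use the wide sense controls of Fleming--Pardoux \cite{FP}, which allow private randomization. El Karoui--Nguyen--Jeanblanc-Picqu\'e \cite{EKNJ} showed that some optimal relaxed control has a Markovian filter. For a game this is not enough, since one cannot choose which optimal controls the population uses.

\subsection*{Conceptual Overview}

In the linear-quadratic case, separation comes from completing a square:
\begin{equation}\label{square}
\text{cost of }\alpha\;=\;\text{optimal cost}\;+\;\frac12\,\E\int_0^T|\alpha_t+p_t|^2\,dt .
\end{equation}
Here $p_t$ is the derivative of the value function under translations of the current belief. The same identity follows from It\^o's formula whenever the value function is smooth. Our main observation is that it survives without smoothness, provided $p_t$ is an \emph{extreme point} of the superdifferential.

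A deterministic toy problem shows why extreme points matter. Let $\dot x=\alpha$ on the line, with running cost $\frac12\alpha^2$ and terminal cost $-|x|$. The value is $-|x|-\frac12(T-t)$, and its superdifferential at the origin is $[-1,1]$. A player who rests at the origin loses $T/2$. So \eqref{square} is true with $p=\pm1$ and false with every $p$ in between.

We prove \eqref{square} for nonlinear filtering problems without using any equation for the value function. Changing the control on an interval of length $\eps$ moves the state by $O(\eps)$, but changes the likelihood of the observations on that interval by only $O(\eps^{3/2})$. To first order, the control therefore just translates the belief. This gives the inequality ``$\ge$'' in \eqref{square}. For the reverse inequality, we show that an optimal strategy realizing an extreme supergradient cannot split immediately into strategies with different gradients.

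\subsection*{Reader's Guide}

Section \ref{prelim} contains the standing regularity assumptions and four lemmas on the control problem. Section \ref{problems} formulates the games.

Section \ref{single} proves \eqref{square} for every bounded control, in any environment driven by the common noise that satisfies the standing assumptions. The main result is Theorem \ref{main} in Section \ref{mfg}. It shows that every equilibrium is separated, and that equilibria exist when the interaction is through monotone costs. Under the strictness condition (M$+$), it replaces \eqref{CPformula} by
\[
\alpha_t=\fa(t,\eta_t,m_t),\qquad m_t=\text{conditional law of $\eta_t$ given the common noise},
\]
with one deterministic function $\fa$ for all equilibria and all initial conditions. An example shows that private randomization cannot be avoided and that $m_t$ cannot be replaced by $\mu_t$.

Section \ref{nplayer} adds a smoothness assumption in the measure and obtains approximate separation for all approximate Nash equilibria of the $N$-player game. These results require bounded state costs, so they do not cover the linear-quadratic game itself. Section \ref{lq} treats that game separately and answers the question of \cite{CP} on non-Gaussian initial laws.

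\section{Notation and technical preliminaries}\label{prelim}

Fix $T>0$, a constant $C_0$, and arbitrary $d\times d$ matrices $\sigma,\sigma^0$. Observations take values in $\R^{d'}$, and we normalize the covariance of their noise to the identity. Let $\cP$ be the set of probability measures on $\R^d$, with the bounded Lipschitz metric $d_{BL}$. Let $\mathbf d$ be the corresponding $1$-Wasserstein metric on the set $\cP(\cP)$ of probability measures on $\cP$. We write $\tau_a\eta$ for the image of $\eta$ under $x\mapsto x+a$, and $\mathcal E$ for the stochastic exponential.

\subsection*{Environments, strategies, and the value function}

\begin{defn}\label{env}
An \emph{environment} starting at time $t$ is a quadruple $\fe=(b,h,f,g)$. The functions $b,h,f$ of $(s,x,\omega)\in[0,T]\times\R^d\times C([0,T];\R^d)$ are progressively measurable, take values in $\R^d,\R^{d'},\R$, and vanish for $s<t$. The real function $g$ of $(x,\omega)$ is Borel. All four depend on $\omega$ only through its increments after $t$, and
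\begin{equation}\label{bounds}
\begin{gathered}
|f|,\ |g|,\ |b(s,0,\omega)|,\ |h(s,0,\omega)|\le C_0,\\
\partial_xb,\ \partial_xh,\ \partial_xf,\ \partial_xg\ \text{ are bounded by $C_0$ and $C_0$-Lipschitz in $x$.}
\end{gathered}
\end{equation}
Environments converge if their coefficients converge, for each $x$, in measure with respect to the product of Lebesgue and Wiener measure. After identifying environments that agree almost everywhere, this topology is separable and metrizable.
\end{defn}

The variable $\omega$ is always evaluated at the common noise $W^0$ and is usually suppressed.

\begin{defn}
The set $\cS^K_t$ of \emph{strategies} consists of the laws $\pi$ of continuous processes $(A,W^0,Z)$ that vanish on $[0,t]$ and have two properties. The path $A$ is $K$-Lipschitz, and after time $t$ the pair $(W^0,Z)$ is a standard Brownian motion in the filtration $(\cO_s)$ generated by $(A,W^0,Z)$. The \emph{control} $\alpha$ is a progressively measurable version of $\dot A$ with $|\alpha|\le K$. We put $\cS_t=\bigcup_K\cS_t^K$.
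\end{defn}

Every bounded control adapted to $(W^0,Z)$ defines a strategy, and a general strategy may use additional private randomness. The set $\cS^K_t$ is convex and weakly compact. It is the image of $\cS_0^K$ under taking increments after $t$, so elements of $\cS^K_0$ can be used from any starting time.

Given $\eta\in\cP$, an environment $\fe$ and a strategy $\pi$, let $\QQ$ be the product measure under which $(A,W^0,Z)\sim\pi$, $X_t\sim\eta$, and $W$ is a Brownian motion starting from zero at time $t$. Define
\begin{equation}\label{state}
dX_s=\big(b(s,X_s)+\alpha_s\big)ds+\sigma\,dW_s+\sigma^0dW^0_s,\qquad L_s=\mathcal E\Big(\int_t^\cdot h(r,X_r)\cdot dZ_r\Big)_s,
\end{equation}
with $X$ constant before $t$. Gronwall's lemma gives
\begin{equation}\label{growth}
\sup|X|\le C_K\big(1+|X_t|+\sup|W|+\sup|W^0|\big).
\end{equation}
Conditionally on $(X_t,W,W^0)$, the process $Z$ is still Brownian and $h(\cdot,X)$ is bounded. Hence the \emph{physical law} $\PP=L_T\QQ$ is a probability measure. Under $\PP$,
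\begin{equation}\label{obs}
dZ_s=h(s,X_s)\,ds+d\theta_s,
\end{equation}
where $(W,W^0,\theta)$ is a Brownian motion independent of $X_t\sim\eta$. Unless otherwise indicated, $\E$ refers to $\PP$. The belief is given by Bayes' formula,
\begin{equation}\label{bayes}
\eta_s(\varphi)=\E[\varphi(X_s)\mid\cO_s]=\frac{\E^\QQ[L_s\varphi(X_s)\mid\cO_s]}{\E^\QQ[L_s\mid\cO_s]},
\end{equation}
in which the conditional expectations under $\QQ$ simply integrate out $(X_t,W)$. Finally, set
\begin{gather*}
\cC_s=\int_s^T\Big(\frac12|\alpha_r|^2+f(r,X_r)\Big)dr+g(X_T),\qquad J(t,\eta,\fe;\pi)=\E\,\cC_t,\\
V^K(t,\eta,\fe)=\inf_{\pi\in\cS_t^K}J(t,\eta,\fe;\pi),\qquad V=\inf_KV^K .
\end{gather*}
The cost $J$ is affine in $\pi$ and in $\eta$. For the rest of this section $K$ is fixed, and ``optimal'' means optimal among strategies with bound $K$.

\begin{lemma}\label{stab}
Let $(t_n,\eta_n,\fe_n)\to(t,\eta,\fe)$ and $\pi_n\to\pi$ in $\cS_0^K$, and let $J_n,J$ be the corresponding costs.
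\begin{enumerate}
\item[(i)] The physical laws of $(X,A,W^0,Z)$ converge and $\liminf J_n\ge J$. If $\pi_n\equiv\pi$, then $J_n\to J$.
\item[(ii)] If $J_n\to J$, then $J(t,\eta',\fe;\pi_n)\to J(t,\eta',\fe;\pi)$ for every $\eta'\in\cP$.
\end{enumerate}
Consequently, optimal strategies exist and $V^K$ is continuous. For each $t$, the infimum defining $V^K(t,\cdot,\cdot)$ may be taken over a fixed countable set of strategies.
\end{lemma}

\begin{proof}
By Skorokhod's theorem, realize the reference systems on one space, with the same $W$, so that $(A^n,W^{0,n},Z^n)$ and the initial states converge almost surely. All $W^{0,n}$ have the same law. Lusin's theorem therefore shows that the coefficients of $\fe_n$ evaluated at $W^{0,n}$ converge in measure to those of $\fe$ evaluated at $W^0$. By \eqref{bounds}, this holds locally uniformly in $x$. Hence $X^n\to X$ uniformly and $h_n(\cdot,X^n)\to h(\cdot,X)$ in $L^2(ds)$, both in probability.

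The stochastic integrals in \eqref{state} then converge in probability, as one sees by mollifying the integrands in time with a one-sided kernel and integrating by parts. Since $L^n_T$ and $L_T$ have mean one, $L^n_T\to L_T$ in $L^1$. The bounded energies $e_n=\int_{t_n}^T|\dot A^n|^2ds$ satisfy $\liminf e_n\ge e=\int_t^T|\dot A|^2ds$, and they converge if $A^n=A$. This proves (i).

If $J_n\to J$, then $\E^\QQ[L_T(e_n-e)]\to0$. Since $(e_n-e)^-\to0$ and $L_T>0$, we get $e_n\to e$ in probability. Repeating the argument with initial law $\eta'$ gives (ii).

Attainment and lower semicontinuity of $V^K$ follow from (i) and compactness. Also, $V^K$ is an infimum of continuous functions on a separable metric space. It is therefore upper semicontinuous and, by the Lindel\"of property, the infimum of countably many of them.
\end{proof}

For $s\ge t$, let $\fe^s$ be the environment starting at $s$ obtained by freezing the path of $W^0$ on $[t,s]$. By Fubini's theorem it is jointly measurable in $s$ and that path. Let $\pi^s$ be the conditional law under $\pi$, given $\cO_s$, of the increments of $(A,W^0,Z)$ after $s$. Define
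\begin{equation}\label{R}
R(s)=\E\Big[\int_t^s\Big(\frac12|\alpha_r|^2+f(r,X_r)\Big)dr+V^K(s,\eta_s,\fe^s)\Big].
\end{equation}

\begin{lemma}\label{dpp}
Almost surely $\pi^s\in\cS_s^K$, and the conditional $\PP$-law given $\cO_s$ of the system after $s$ is the physical law associated with $(s,\eta_s,\fe^s;\pi^s)$. The function $R$ is nondecreasing, with $R(t)=V^K(t,\eta,\fe)$ and $R(T)=J(t,\eta,\fe;\pi)$. If $\pi$ is optimal, then $R$ is constant and, for each $s$, $\pi^s$ is almost surely optimal for $(s,\eta_s,\fe^s)$.
\end{lemma}

\begin{proof}
Conditioning on $\cO_s$ preserves the Brownian property after $s$. Under $\QQ$ and given $\cO_s$, the pair $(X_s,L_s)$, the later increments of $W$, and the later increments of $(A,W^0,Z)$ are independent. The factorization $L_T=L_s\cdot(L_T/L_s)$ and \eqref{bayes} give the first assertion. In particular, $\E[\cC_s\mid\cO_s]=J(s,\eta_s,\fe^s;\pi^s)$.

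Now follow $\pi$ up to time $s$, and continue with the first strategy in the countable set of Lemma \ref{stab} that is $\eps$-optimal for $(s,\eta_s,\fe^s)$. This defines an element of $\cS_t^K$ of cost at most $R(s)+\eps$. Hence $R(t)\le R(s)$. Applying this inequality conditionally from an intermediate time shows that $R$ is nondecreasing. If $\pi$ is optimal, then $R(t)=R(T)$. The nonnegative variable $J(s,\eta_s,\fe^s;\pi^s)-V^K(s,\eta_s,\fe^s)$ then has mean zero.
\end{proof}

\subsection*{Translations of the belief}

Let $\Phi_{s,r}$ solve $\partial_r\Phi_{s,r}=\partial_xb(r,X_r)\Phi_{s,r}$ with $\Phi_{s,s}=I$, and put
\[
G_s=\int_s^T\Phi_{s,r}^\top\partial_xf(r,X_r)\,dr+\Phi_{s,T}^\top\partial_xg(X_T)+\cC_s\int_s^T\big(\partial_xh(r,X_r)\Phi_{s,r}\big)^\top d\theta_r .
\]
The map $s\mapsto G_s$ is continuous into $L^2(\PP)$. Define $q(t,\eta,\fe;\pi)=\E\,G_t$. By Lemma \ref{dpp},
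\begin{equation}\label{condG}
q(s,\eta_s,\fe^s;\pi^s)=\E[G_s\mid\cO_s].
\end{equation}

\begin{lemma}\label{taylor}
For $\pi\in\cS^K_t$ and $|a|\le1$,
\[
\big|J(t,\tau_a\eta,\fe;\pi)-J(t,\eta,\fe;\pi)-q(t,\eta,\fe;\pi)\cdot a\big|\le C_K|a|^2 .
\]
Moreover, $J(t,\eta,\fe;\pi)=\int u^\pi d\eta$, where $u^\pi(x)=J(t,\delta_x,\fe;\pi)$ is bounded by $C_K$ and $C_K$-Lipschitz. In particular, $V^K$ is Lipschitz in $\eta$, uniformly in $(t,\fe)$.
\end{lemma}

\begin{proof}
Let $X^a$ solve \eqref{state} from $X_t+a$. By \eqref{bounds}, $X^a_r-X_r=\Phi_{t,r}a+O(|a|^2)$ with a deterministic error bound. The corresponding physical law is $\rho\,\PP$, where
\[
\rho=\mathcal E\Big(\int_t^\cdot\big(h(r,X^a_r)-h(r,X_r)\big)\cdot d\theta_r\Big)_T=1+\int_t^T\big(\partial_xh(r,X_r)\Phi_{t,r}a\big)\cdot d\theta_r+O_{L^2(\PP)}(|a|^2).
\]
Multiply this by the Taylor expansion of the bounded cost along $X^a$ and take expectations. This gives the estimate. The remaining assertions follow because $|q|\le C_K$ and $J$ is linear in the initial law.
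\end{proof}

Let $D^+V^K(t,\eta,\fe)$ be the superdifferential of $a\mapsto V^K(t,\tau_a\eta,\fe)$ at zero. It consists of the $p\in\R^d$ such that $V^K(t,\tau_a\eta,\fe)\le V^K(t,\eta,\fe)+p\cdot a+o(|a|)$.

\begin{lemma}\label{super}
We have $D^+V^K(t,\eta,\fe)=\{q(t,\eta,\fe;\pi):\pi\text{ optimal}\}$. This set is nonempty, compact and convex, and each of its elements satisfies
\begin{equation}\label{semi}
|p|\le K_0,\qquad V^K(t,\tau_a\eta,\fe)\le V^K(t,\eta,\fe)+p\cdot a+C_K|a|^2\quad\text{for }|a|\le1 .
\end{equation}
The constant $K_0$ depends only on $C_0$ and $T$, and not on $K$.
\end{lemma}

\begin{proof}
The first assertion is a version of Danskin's envelope theorem. Suppress $t$ and $\fe$, and call the set on the right $D$. It is convex because $J$ and $q$ are affine in $\pi$. By Lemma \ref{taylor}, its elements satisfy the second inequality in \eqref{semi}, so $D\subset D^+V^K$.

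Suppose $a_n\to0$ and $\pi_n$ is optimal for $\tau_{a_n}\eta$. Along a subsequence $\pi_n\to\pi$. By Lemma \ref{stab}, $\pi$ is optimal for $\eta$, and $J(\tau_a\eta;\pi_n)\to J(\tau_a\eta;\pi)$ for every $a$. Lemma \ref{taylor} then gives $q(\eta;\pi_n)\to q(\eta;\pi)$. With $a_n=0$, this shows that $D$ is compact. With $a_n=v/n$ for a fixed $v\in\R^d$, we have
\[
V^K(\tau_{v/n}\eta)-V^K(\eta)\ge J(\tau_{v/n}\eta;\pi_n)-J(\eta;\pi_n)=q(\eta;\pi_n)\cdot v/n+O(n^{-2}).
\]
So every $p\in D^+V^K$ satisfies $p\cdot v\ge\min_{q\in D}q\cdot v$ for all $v$. Hence $p\in D$.

It remains to bound $q$ for optimal $\pi$. By Lemma \ref{dpp} and comparison with the zero control, $\E[\int_s^T|\alpha_r|^2dr\mid\cO_s]\le c_0:=4C_0(1+T)$ for each $s$. Therefore
\[
\E\Big(\int_t^T|\alpha_s|^2ds\Big)^2=2\,\E\int_t^T|\alpha_s|^2\int_s^T|\alpha_r|^2\,dr\,ds\le2c_0^2 .
\]
Thus $\|\cC_t\|_{L^2(\PP)}$ is bounded in terms of $C_0$ and $T$. By Cauchy--Schwarz, so is $|\E G_t|$.
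\end{proof}

By \eqref{semi} and the continuity of $V^K$, the bounded set-valued map $D^+V^K$ has a closed graph. Its lexicographically largest element $p^K(t,\eta,\fe)$ is therefore a Borel function of $(t,\eta,\fe)$. It is an extreme point of $D^+V^K(t,\eta,\fe)$.

\section{Problem formulations}\label{problems}

\textbf{Problem 1: a single player.} Given $(t,\eta,\fe)$, minimize $J(t,\eta,\fe;\pi)$ over $\pi\in\cS_t$.

\medskip
\textbf{Problem 2: the mean field game.} The coefficients now depend on a measure, and we assume:
\begin{itemize}
\item[(A)] The functions $b(s,x,\mu)$, $h(s,x,\mu)$, $f(s,x,\mu)$ and $g(x,\mu)$ are jointly continuous and satisfy \eqref{bounds} uniformly in $\mu\in\cP$.
\end{itemize}
A \emph{flow} is a continuous $\cP$-valued process $\mu=(\mu_s)_{t\le s\le T}$ adapted to the increments of $W^0$ after $t$. Substituting it in the coefficients gives an environment $\fe[\mu]$.

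Players may start with different beliefs, distributed according to $m\in\cP(\cP)$. A \emph{profile} from $(t,m)$ is a probability measure $\Pi$ on $\cP\times\cS^K_t$, for some $K$, with first marginal $m$. Given a flow, a typical player draws $(\eta,\pi)$ from $\Pi$ and then evolves according to the physical law of $(t,\eta,\fe[\mu];\pi)$. The pair $(\Pi,\mu)$ is an \emph{equilibrium} if
\[
J(t,\eta,\fe[\mu];\pi)=V(t,\eta,\fe[\mu])\quad\Pi\text{-a.e.},\qquad\quad\mu_s=\mathrm{Law}(X_s\mid W^0)\quad\text{for all }s .
\]
We then write $m_s=\mathrm{Law}(\eta_s\mid W^0)$. In both conditional laws, only the path of $W^0$ up to time $s$ matters. The game of \cite{CP} with initial law $\lambda$ corresponds to $(t,m)=(0,\delta_\lambda)$. In that case $\Pi$ can be replaced by its barycenter, which is a single strategy.

For $F=f(s,\cdot,\cdot)$ or $F=g$, put
\[
[F](\mu,\nu)=\int\big(F(x,\mu)-F(x,\nu)\big)(\mu-\nu)(dx).
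\]
Some results use the following conditions, each imposed on all such $F$.
\begin{itemize}
\item[(M)] $b$ and $h$ do not depend on $\mu$, and $[F]\ge0$.
\item[(M$+$)] (M) holds, and $[F](\mu,\nu)=0$ implies $F(\cdot,\mu)=F(\cdot,\nu)$.
\item[(S)] There is a Borel function $F'$, bounded by $C_0$, such that
\[
\Big|F(x,\nu)-F(x,\mu)-\int F'(x,\mu,y)(\nu-\mu)(dy)\Big|\le C_0\|\nu-\mu\|_{TV}^2 .
\]
\end{itemize}
The inequality in (M) is the monotonicity condition of Lasry--Lions \cite{LL}. For example, $F(x,\mu)=F_0(x)+(k*\mu)(x)$ meets all the requirements on the costs when $F_0,k\in C^2_b$ and $k$ is even and positive semidefinite. Indeed, Cauchy--Schwarz gives $|k*(\mu-\nu)|^2\le k(0)\,[F](\mu,\nu)$.

\medskip
\textbf{Problem 3: the $N$-player game.} Assume (A) and (M), and fix $\lambda\in\cP$. Player $i$ starts from the belief $\lambda$ and chooses $\pi_i\in\cS_0$. The players share $W^0$, and their other noises and randomizations are independent. Precisely, they are conditionally independent given $W^0$, and player $i$ has the physical law determined by $\lambda$ and $\pi_i$. She pays
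\[
\E\Big[\int_0^T\Big(\frac12|\alpha^i_s|^2+f(s,X^i_s,\mu^N_s)\Big)ds+g(X^i_T,\mu_T^N)\Big],\qquad\mu^N_s=\frac1N\sum_{j=1}^N\delta_{X^j_s}.
\]
The strategies form an \emph{$\eps$-Nash equilibrium} if no player can save more than $\eps$ by changing her own.

\medskip
\textbf{Problem 4: the linear-quadratic game.} Let $b_t,\bar b_t$ be continuous matrix-valued functions, $H$ a matrix, $\bar q$ a symmetric positive semidefinite matrix, and $\kappa\in\R$. Given a flow with $\E\sup_t|\bar\mu_t|^2<\infty$, a player minimizes
\[
\E\Big[\int_0^T\frac12|\alpha_t|^2dt+\frac12(X_T-\kappa\bar\mu_T)\cdot\bar q\,(X_T-\kappa\bar\mu_T)\Big].
\]
The minimum is over weak solutions of
\[
dX_t=(b_tX_t+\bar b_t\bar\mu_t+\alpha_t)dt+\sigma\,dW_t+\sigma^0dW^0_t,\qquad dZ_t=HX_t\,dt+d\theta_t,\qquad X_0\sim\lambda,\quad Z_0=0,
\]
in which $\E\int_0^T|\alpha_t|^2dt<\infty$ and $\alpha$ is progressively measurable for the augmented filtration $(\cF_t^{W^0,Z})$. No randomization is allowed here. In equilibrium, $\alpha$ is optimal and $\mu_t=\mathrm{Law}(X_t\mid W^0)$.

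\section{A single player in a random environment}\label{single}

\begin{thm}\label{identity}
For all $K\ge K_0$ we have $V^K=V$, so that $p:=p^K$ does not depend on $K$. For every $t$, every $\eta\in\cP$, every environment $\fe$ as in Definition \ref{env}, and every $\pi\in\cS_t$,
\begin{equation}\label{fund}
J(t,\eta,\fe;\pi)=V(t,\eta,\fe)+\frac12\,\E\int_t^T\big|\alpha_s+p(s,\eta_s,\fe^s)\big|^2ds .
\end{equation}
Problem 1 has a solution, and $\pi$ solves it if and only if $\alpha_s=-p(s,\eta_s,\fe^s)$ holds $ds\otimes\PP$-almost everywhere.
\end{thm}

\begin{proof}
Fix $K\ge K_0$ and $\pi\in\cS^K_t$. We first prove \eqref{fund} with $V^K$ and $p^K$ in place of $V$ and $p$. Constants may depend on $K$, and $\eps>0$ is small. Write $V_s(\cdot)=V^K(s,\cdot,\fe^s)$ and $p_s=p^K(s,\eta_s,\fe^s)$.

For $|c|\le K$, let $r_\eps(s,\eta',\fe',c)$ be the increment over $[s,s+\eps]$ of the function \eqref{R} for the constant control $c$ started from $(s,\eta',\fe')$. By Lemma \ref{dpp}, $r_\eps\ge0$.

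\emph{Step 1: a short change of control translates the belief.} Let $c$ be $\cO_s$-measurable with $|c|\le K$, and put $\Delta=\int_s^{s+\eps}(c-\alpha_r)dr$. We claim that
\begin{multline}\label{onestep}
\E\,r_\eps(s,\eta_s,\fe^s,c)=R(s+\eps)-R(s)\\
+\E\Big[\int_s^{s+\eps}\frac{|c|^2-|\alpha_r|^2}2\,dr+V_{s+\eps}(\tau_\Delta\eta_{s+\eps})-V_{s+\eps}(\eta_{s+\eps})\Big]+O(\eps^{3/2}),
\end{multline}
with a constant that depends only on $C_0,T,K$.

Let $X',L',\eta'$ be the state, likelihood and belief when the control is replaced by $c$ after time $s$. On $[s,s+\eps]$ we have $|X'-X|\le C\eps$, and therefore
\[
|X'_{s+\eps}-X_{s+\eps}-\Delta|\le C\eps^2 .
\]
The ratio $\rho=L'_{s+\eps}/L_{s+\eps}$ is the stochastic exponential of $\int_s^\cdot(h(r,X'_r)-h(r,X_r))\cdot d\theta_r$ at time $s+\eps$. The quadratic variation of this integral is at most $C\eps^3$, so $\E|\rho-1|\le C\eps^{3/2}$. Conditioning on $\cO_s$ gives
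\[
\E\,r_\eps(s,\eta_s,\fe^s,c)=\E\Big[\rho\int_s^{s+\eps}\Big(\frac12|c|^2+f(r,X'_r)\Big)dr+\rho\,V_{s+\eps}(\eta'_{s+\eps})\Big]-\E\,V_s(\eta_s).
\]
In the running cost, replacing $\rho$ by $1$ and $X'$ by $X$ causes an error $O(\eps^2)$. For the other term, let $u$ range over the functions of Lemma \ref{taylor} for the environment $\fe^{s+\eps}$. By \eqref{bayes},
\begin{align*}
\E[\rho\mid\cO_{s+\eps}]\,V_{s+\eps}(\eta'_{s+\eps})&=\inf_u\E[\rho\,u(X'_{s+\eps})\mid\cO_{s+\eps}],\\
V_{s+\eps}(\tau_\Delta\eta_{s+\eps})&=\inf_u\E[u(X_{s+\eps}+\Delta)\mid\cO_{s+\eps}].
\end{align*}
These functions $u$ are uniformly bounded and uniformly Lipschitz. The two lines therefore differ by $O(\eps^{3/2})$ in $L^1(\PP)$, which proves \eqref{onestep}.

\emph{Step 2: the loss from a constant control.} Fix deterministic $(s,\eta',\fe',c)$ with $s<T$, and write $p'=p^K(s,\eta',\fe')$. We claim that
\begin{equation}\label{point}
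r_\eps(s,\eta',\fe',c)\le C\eps,\qquad\limsup_{\eps\downarrow0}\eps^{-1}r_\eps(s,\eta',\fe',c)\le\frac12|c+p'|^2 .
\end{equation}
By Lemma \ref{super}, there is an optimal $\pi^*\in\cS_s^K$ with $q(s,\eta',\fe';\pi^*)=p'$. In this step, all processes and expectations refer to $\pi^*$.

Put $q_\eps=\E[G_{s+\eps}\mid\cO_{s+\eps}]$. By Lemma \ref{dpp}, \eqref{condG} and Lemma \ref{super}, $q_\eps$ is almost surely a supergradient of the value at time $s+\eps$. The function $R$ is constant for $\pi^*$. So \eqref{onestep} and \eqref{semi} give
\begin{align*}
r_\eps(s,\eta',\fe',c)&\le\E\int_s^{s+\eps}\Big(\frac{|c|^2-|\alpha_r|^2}2+(c-\alpha_r)\cdot q_\eps\Big)dr+C\eps^{3/2}\\
&\le\frac\eps2\,\E|c+q_\eps|^2+C\eps^{3/2},
\end{align*}
where we used $-\frac12|\alpha|^2-\alpha\cdot q\le\frac12|q|^2$. Since $|q_\eps|\le K_0$, the first part of \eqref{point} follows.

By reverse martingale convergence and the $L^2$-continuity of $G$, we have $q_\eps\to\E[G_s\mid\cO_{s+}]$ in $L^2$, where $\cO_{s+}=\bigcap_{r>s}\cO_r$. It remains to show that this limit is $p'$. Let $B\in\cO_{s+}$ with $0<\pi^*(B)<1$. Increments of $(W^0,Z)$ after any $r>s$ are independent of $\cO_r$, which contains $B$. Hence $\pi^*(\cdot\mid B)$ and $\pi^*(\cdot\mid B^c)$ belong to $\cS_s^K$. Their physical laws are $\PP(\cdot\mid B)$ and $\PP(\cdot\mid B^c)$, and $\PP(B)=\pi^*(B)$.

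Both strategies are optimal, since the optimal strategy $\pi^*$ is a proper convex combination of them. Their gradients $\E[G_s\mid B]$ and $\E[G_s\mid B^c]$ thus lie in $D^+V^K(s,\eta',\fe')$, and $p'$ is a proper convex combination of the two. As $p'$ is an extreme point, both equal $p'$. So $\E[G_s\mid\cO_{s+}]=p'$, and \eqref{point} follows.

\emph{Step 3: the upper bound.} Return to $\pi$ and take $c=\alpha_s$ in \eqref{onestep}. Since $V^K$ is Lipschitz in the belief,
\[
0\le R(s+\eps)-R(s)\le\E\,r_\eps(s,\eta_s,\fe^s,\alpha_s)+C\,\E\int_s^{s+\eps}|\alpha_r-\alpha_s|\,dr+C\eps^{3/2}.
\]
By \eqref{point}, $R$ is Lipschitz. For almost every $s$, the middle term on the right is $o(\eps)$, by Lebesgue's differentiation theorem in $L^1(\PP)$. The reverse Fatou lemma and \eqref{point} give $R'(s)\le\frac12\E|\alpha_s+p_s|^2$ for almost every $s$. Hence
\[
R(T)-R(t)\le\frac12\,\E\int_t^T|\alpha_s+p_s|^2ds .
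\]

\emph{Step 4: the lower bound.} Take $c=-p_s$ in \eqref{onestep}, which is allowed because $|p_s|\le K_0\le K$. Use $r_\eps\ge0$, and use \eqref{semi} with the supergradient $p_{s+\eps}$. This gives
\[
R(s+\eps)-R(s)\ge\E\int_s^{s+\eps}\Big(\frac{|\alpha_r|^2-|p_s|^2}2+(\alpha_r+p_s)\cdot p_{s+\eps}\Big)dr-C\eps^{3/2}.
\]
Divide by $\eps$, integrate over $s\in[t,T-\eps]$, and let $\eps\downarrow0$. The processes $\alpha$ and $p$ are bounded and jointly measurable, and time translation is continuous in $L^2(ds\otimes\PP)$. We obtain
\[
R(T)-R(t)\ge\E\int_t^T\Big(\frac{|\alpha_s|^2-|p_s|^2}2+(\alpha_s+p_s)\cdot p_s\Big)ds=\frac12\,\E\int_t^T|\alpha_s+p_s|^2ds .
\]

\emph{Step 5: removing $K$.} Steps 3 and 4 prove \eqref{fund} for $V^K$ and $p^K$. An optimal strategy in $\cS_t^K$ thus has $|\alpha|=|p^K|\le K_0$ almost everywhere. Since $\PP$ and $\QQ$ are equivalent, it belongs to $\cS_t^{K_0}$. So $V^K=V^{K_0}$ for every $K\ge K_0$, and the theorem follows.
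\end{proof}

\begin{rem}\label{gradient}
The proof applies to any Borel selection of extreme points, in particular to the lexicographically smallest element. Along an optimal strategy, the smallest and largest elements of $D^+V(s,\eta_s,\fe^s)$ therefore agree almost everywhere, and this set is a single point. By Lemmas \ref{dpp}--\ref{super},
\[
\alpha_s=-\int\partial_xu_s(x)\,\eta_s(dx),\qquad u_s(x):=J(s,\delta_x,\fe^s;\pi^s),
\]
almost surely for almost every $s$. This is the first equality in \eqref{CPformula}, now for nonlinear data.
\end{rem}

\subsection*{Comparison with the literature}

Identities of the form \eqref{fund} are the usual route to verification theorems. They are normally derived from differentiability of a solution of the Bellman equation in the controlled directions; see Fabbri--Gozzi--\'Swi\k{e}ch \cite{FGS}. For partially observed problems, the value function is generally characterized only as a viscosity solution, as in Bandini--Cosso--Fuhrman--Pham \cite{BCFP}. Our use of supergradients is modeled on deterministic control, where extreme supergradients come from optimal trajectories and the value is differentiable along such trajectories; see Cannarsa--Sinestrari \cite{CS}.

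\section{Mean field game with common noise and partial information}\label{mfg}

\begin{thm}[Separation Principle]\label{main}
Consider Problem 2 under assumption (A).
\begin{enumerate}
\item[(a)] In every equilibrium $(\Pi,\mu)$, we have $\alpha_s=-p(s,\eta_s,\fe[\mu]^s)$ almost everywhere. Thus the control depends on the player's observations and randomization only through her current belief.
\item[(b)] If (M) holds, an equilibrium exists from every $(t,m)\in[0,T]\times\cP(\cP)$.
\item[(c)] If (M$+$) holds, all equilibria from $(t,m)$ have the same environment $\fe(t,m)$. The function
\[
U(t,\eta,m)=V\big(t,\eta,\fe(t,m)\big)
\]
is continuous on $[0,T]\times\cP\times\cP(\cP)$. Let $-\fa(t,\eta,m)$ be the lexicographically largest supergradient of $a\mapsto U(t,\tau_a\eta,m)$ at zero. Then $\fa$ is Borel and bounded by $K_0$. For every equilibrium $(\Pi,\mu)$ from $(t,m)$, every $\eta\in\cP$ and every $\pi\in\cS_t$,
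\begin{equation}\label{mfgid}
J(t,\eta,\fe[\mu];\pi)=U(t,\eta,m)+\frac12\,\E\int_t^T\big|\alpha_s-\fa(s,\eta_s,m_s)\big|^2ds,
\end{equation}
where $\eta_s$ is the belief under $\pi$ and $m_s$ is the distribution of beliefs in the equilibrium. In particular, every equilibrium satisfies $\alpha_s=\fa(s,\eta_s,m_s)$ almost everywhere.

If moreover $[f(s,\cdot,\cdot)](\mu,\nu)>0$ for all $s$ and all $\mu\ne\nu$, the equilibrium flow is unique.
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) is Theorem \ref{identity} in the environment $\fe[\mu]$.

Assume (M) from now on. The physical laws then do not depend on the flow. Each profile $\Pi$ determines a flow $\mu^\Pi_s=\mathrm{Law}(X_s\mid W^0)$, which is affine in $\Pi$ because $W^0$ is always Brownian. For profiles starting at the same time, possibly with different first marginals, put
\[
\cJ(\Pi\mid\Pi')=\int J(t,\eta,\fe[\mu^{\Pi'}];\pi)\,\Pi(d\eta,d\pi).
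\]
For measure-valued processes $\mu,\nu$, put
\[
\cM(\mu,\nu)=\E\Big[\int_t^T[f(s,\cdot,\cdot)](\mu_s,\nu_s)\,ds+[g](\mu_T,\nu_T)\Big]\ge0 .
\]
In the following combination the control costs cancel, and conditioning on $W^0$ gives
\begin{equation}\label{mono}
\cJ(\Pi\mid\Pi)-\cJ(\Pi'\mid\Pi)+\cJ(\Pi'\mid\Pi')-\cJ(\Pi\mid\Pi')=\cM(\mu^\Pi,\mu^{\Pi'}).
\end{equation}

\emph{Step 1: existence.} We use Minty's method \cite{Mi}. The profiles from $(t,m)$ with $K=K_0$ form a compact convex set. On it, $\cJ(\cdot\mid\Pi')$ is affine, and it is lower semicontinuous by Lemma \ref{stab}. So the sets
\[
C(\Pi')=\{\Pi:\cJ(\Pi\mid\Pi')\le\cJ(\Pi'\mid\Pi')\}
\]
are closed. Given $\Pi_1,\dots,\Pi_n$, let $a_{ij}=\cJ(\Pi_j\mid\Pi_i)-\cJ(\Pi_i\mid\Pi_i)$. By \eqref{mono}, $a_{ij}+a_{ji}\le0$. The minimax theorem over probability vectors gives
\[
\min_w\max_v\sum_{i,j}v_ia_{ij}w_j=\max_v\min_w\sum_{i,j}v_ia_{ij}w_j\le\max_v\sum_{i,j}v_ia_{ij}v_j\le0 .
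\]
Hence some $\sum_jw_j\Pi_j$ belongs to all $C(\Pi_i)$. By compactness, some $\Pi$ belongs to every $C(\Pi')$.

Given $\Pi'$, let $\Pi_\eps=(1-\eps)\Pi+\eps\Pi'$. The inclusion $\Pi\in C(\Pi_\eps)$ says that $\cJ(\Pi\mid\Pi_\eps)\le\cJ(\Pi'\mid\Pi_\eps)$. As $\eps\downarrow0$, the flows $\mu^{\Pi_\eps}$ converge to $\mu^\Pi$ in total variation. By (A), $\cJ(\Pi\mid\Pi)\le\cJ(\Pi'\mid\Pi)$. Using the countable set of Lemma \ref{stab}, we can choose $\Pi'$ so that the right side is arbitrarily close to $\int V(t,\eta,\fe[\mu^\Pi])\,m(d\eta)$. Thus $\Pi$-almost every strategy is optimal, which proves (b).

\emph{Step 2: uniqueness.} Let $(\Pi,\mu)$ and $(\Pi',\mu')$ be equilibria from $(t,m)$ and $(t,m')$. By \eqref{mono}, optimality and Lemma \ref{taylor},
\begin{equation}\label{gap}
\cM(\mu,\mu')\le\int\big(V(t,\eta,\fe[\mu])-V(t,\eta,\fe[\mu'])\big)(m-m')(d\eta)\le C\,\mathbf d(m,m').
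\end{equation}
Assume (M$+$) from now on. For $m=m'$, \eqref{gap} gives $\fe[\mu]=\fe[\mu']$. If $f$ is strictly monotone, it gives $\mu=\mu'$, since flows are continuous in time.

\emph{Step 3: restarting an equilibrium.} Let $(\Pi,\mu)$ be an equilibrium from $(t,m)$, and fix $s\ge t$. Let $\Pi^s$ be the conditional law of $(\eta_s,\pi^s)$ given the common noise up to time $s$. It is almost surely a profile from $(s,m_s)$.

By the first assertion of Lemma \ref{dpp}, the flow of $\Pi^s$ is $(\mu_r)_{r\ge s}$ with the common noise frozen up to time $s$. By the last assertion of that lemma, $\Pi^s$ is concentrated on pairs that are optimal in $\fe[\mu]^s$. So $\Pi^s$ is almost surely an equilibrium, and Step 2 gives
\begin{equation}\label{restart}
\fe[\mu]^s=\fe(s,m_s)\quad\text{almost surely}.
\end{equation}
Since $\fa(s,\eta,m)=-p(s,\eta,\fe(s,m))$, the identity \eqref{mfgid} follows from \eqref{fund}.

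\emph{Step 4: continuity in $(\eta,m)$, uniformly in time.} By Lemma \ref{taylor}, $U$ is uniformly Lipschitz in $\eta$. Let $m_n\to m$ and let $t_n$ be arbitrary. Let $\mu^n$ and $\nu^n$ be equilibrium flows from $(t_n,m_n)$ and $(t_n,m)$. By \eqref{gap}, $\cM(\mu^n,\nu^n)\to0$.

Fix $\eta$ and $\eps>0$. By \eqref{growth}, the mean measures of all $\mu^n_s$ and $\nu^n_s$ form a tight family. So there is a compact set $\mathcal K\subset\cP$ that contains each of these random measures with probability at least $1-\eps$. Likewise, there is a closed ball $B$ that contains the path of a player starting from $\eta$ with probability at least $1-\eps$, for every starting time and every strategy with bound $K_0$. By compactness, (A) and (M$+$), there is $C_\eps$ such that
\[
|f(s,x,\mu)-f(s,x,\nu)|\le\eps+C_\eps[f(s,\cdot,\cdot)](\mu,\nu)\qquad\text{on }[0,T]\times B\times\mathcal K\times\mathcal K,
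\]
and the same holds for $g$. Comparing the costs of each strategy in the two environments yields
\[
|U(t_n,\eta,m_n)-U(t_n,\eta,m)|\le C\eps+C_\eps\cM(\mu^n,\nu^n).
\]
Hence the functions $U(t,\cdot,\cdot)$, $t\in[0,T]$, are equicontinuous at every point.

\emph{Step 5: continuity in time.} For $t<s$, consider an optimal player starting from $\eta$ in an equilibrium from $(t,m)$. By Lemma \ref{dpp} and \eqref{restart},
\[
U(t,\eta,m)=\E\,U(s,\eta_s,m_s)+O(s-t).
\]
Formula \eqref{bayes} gives
\[
\E\,d_{BL}(\eta_s,\eta)\le2\,\E^\QQ|L_s-1|+\E^\QQ\big[2\wedge|X_s-X_t|\big].
\]
By \eqref{growth}, the right side tends to zero with $s-t$, uniformly in $t$ and in $\pi\in\cS_t^{K_0}$. Couple each player's belief at time $s$ with her initial belief and integrate over the profile. Dominated convergence gives $\E\,\mathbf d(m_s,m)\to0$ as well. By Step 4, $U(t,\eta,m)-U(s,\eta,m)\to0$ as $s-t\to0$, and $U$ is jointly continuous.

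Finally, continuity of $U$ and \eqref{semi} show that its superdifferential has a closed graph. So $\fa$ is Borel.
\end{proof}

\subsection*{Discussion of the form of the equilibrium}

Take $d=1$, $b=h=f=0$, $\sigma=0$, any $\sigma^0$, and $g(x,\mu)=\int\cos(x-y)\,\mu(dy)$. Then $[g](\mu,\nu)=|\int e^{ix}(\mu-\nu)(dx)|^2$, so (A), (M$+$) and (S) hold. We measure positions relative to $\sigma^0W^0$.

\emph{Randomization is needed.} Let $T>1$ and $\lambda=\delta_0$. Choose $x_*\in(0,\pi/2)$ with $x_*=T\sin x_*\cos x_*$. The minimizers of $x^2/(2T)+\cos x_*\cos x$ are exactly $\pm x_*$. So it is an equilibrium for half of the players to use each of the constant controls $\pm x_*/T$.

By Theorem \ref{main}(c), every equilibrium has the terminal cost $\cos x_*\cos x$. It must therefore use only these two controls, each with probability $\frac12$. The sign of the control is $\cO_{0+}$-measurable. By Blumenthal's zero-one law, no equilibrium strategy is adapted to $(W^0,Z)$. The control is still a deterministic feedback of the belief, but the closed-loop equation branches at time zero.

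\emph{The arguments of $\fa$ cannot be reduced to means.} Let $\tau=T-t\in(0,1)$ and $c=\pi/4$. If every player has the belief $\frac12(\delta_{-c}+\delta_c)$, then resting is an equilibrium. The terminal cost is $\varrho\cos x$ with $\varrho=\cos c$.

Suppose instead that half of the players know they are at $c$ and half know they are at $-c$. Then $\mu_t$ is unchanged. In equilibrium the players move to $\pm y$, where $y\in(c,\pi/2)$ solves $y=c+\tau\sin y\cos y$. Now $\varrho=\cos y<\cos c$.

In either case, $\fa(t,\delta_{\pi/2},m)=z/\tau$, where $z=\tau\varrho\cos z$. This is strictly increasing in $\varrho$, so $\fa$ does not depend on $m$ through $\mu_t$ alone. Replacing $\delta_{\pi/2}$ by $\frac12(\delta_{\pi/2-c}+\delta_{\pi/2+c})$ replaces $\varrho$ by $\varrho\cos c$. So $\fa$ does not depend on $\eta$ through $\bar\eta$ alone either.

\subsection*{Comparison with the literature}

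Under full information, Carmona--Delarue--Lacker \cite{CDL} construct weak equilibria by discretizing the common noise, and obtain flows adapted to it from a uniqueness argument. Minty's method, used for mean field game PDEs by Ferreira--Gomes \cite{FG}, gives adapted flows directly here. It does not require optimal controls to be unique, and the example shows that they need not be. The function $U$ is the analogue of the master field of Cardaliaguet--Delarue--Lasry--Lions \cite{CDLL}, with beliefs in place of positions. We do not claim that it solves a master equation classically, or that the process $(m_s)$ is unique.

\section{The game with finitely many players}\label{nplayer}

Because \eqref{mfgid} is an identity, it also controls strategies that are only nearly optimal.

\begin{thm}\label{Nthm}
Assume (A), (M$+$) and (S), and let $\lambda\in\cP$. Let $(\pi^*,\mu)$ be an equilibrium from $(0,\delta_\lambda)$, with distribution of beliefs $(m_s)$. There is a constant $C$, depending only on $C_0$ and $T$, with the following properties for every $N$.
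\begin{enumerate}
\item[(a)] The strategies $(\pi^*,\dots,\pi^*)$ form a $C/N$-Nash equilibrium of Problem 3.
\item[(b)] Every $\eps$-Nash equilibrium of Problem 3, symmetric or not, satisfies
\[
\frac1{2N}\sum_{i=1}^N\E\int_0^T\big|\alpha^i_s-\fa(s,\eta^i_s,m_s)\big|^2ds+\cM(\mu^N,\mu)\le\eps+\frac CN,
\]
where $\eta_s^i$ is the belief of player $i$.
\end{enumerate}
\end{thm}

\begin{proof}
Given strategies $\pi_1,\dots,\pi_N$, let $\Pi^N=\delta_\lambda\otimes\frac1N\sum_i\delta_{\pi_i}$. Its flow is $\nu=\frac1N\sum_i\nu^i$, where $\nu^i_s=\mathrm{Law}(X^i_s\mid W^0)$.

Fix $s$ and $i$, and let $F=f(s,\cdot,\cdot)$, or $F=g$ with $s=T$. Let $\xi$ be conditionally independent of $(X^j)_{j\ne i}$ given $W^0$. Let $\tilde\mu$ be obtained from $\mu^N_s$ by changing the $i$th atom in any way, or not at all. We claim that
\begin{equation}\label{lind}
\big|\E F(\xi,\tilde\mu)-\E F(\xi,\nu_s)\big|\le C/N .
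\end{equation}
This is Lindeberg's replacement argument. By (S), replacing the $i$th atom by $\nu^i_s$ changes $F$ by $O(1/N)$. Next replace $\delta_{X^j_s}$ by $\nu^j_s$ for each $j\neq i$ in turn, and apply (S) at the measure obtained after that replacement. This measure and $\xi$ are jointly conditionally independent of $X^j_s$. The first-order term therefore has mean zero, and each step contributes $O(1/N^2)$. This proves \eqref{lind}.

By \eqref{lind}, if player $i$ uses any $\pi\in\cS_0$ and the others keep their strategies, her cost is
\begin{equation}\label{Ncost}
J(0,\lambda,\fe[\nu];\pi)+O(1/N),
\end{equation}
uniformly in $\pi$. When all $\pi_j=\pi^*$ we have $\nu=\mu$, which proves (a).

For (b), let $\Pi=\delta_\lambda\otimes\delta_{\pi^*}$. Test each player's strategy against $\pi^*$ and average over the players. By \eqref{Ncost},
\[
\cJ(\Pi^N\mid\Pi^N)-\cJ(\Pi\mid\Pi^N)\le\eps+C/N .
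\]
By \eqref{mono}, the left side equals $\cM(\nu,\mu)+\cJ(\Pi^N\mid\Pi)-\cJ(\Pi\mid\Pi)$. By \eqref{mfgid}, the last difference is the first term in (b).

It remains to check that $\cM(\mu^N,\mu)=\cM(\nu,\mu)+O(1/N)$. Expand $[F](\mu^N_s,\mu_s)$ into its four integrals. For $\int F(x,\mu^N_s)\mu^N_s(dx)$, use \eqref{lind} with $\xi=X^i_s$ and average over $i$. For $\int F(x,\mu^N_s)\mu_s(dx)$, use \eqref{lind} with $\xi$ a conditionally independent sample from $\mu_s$. The expectations of the other two integrals do not change when $\mu^N_s$ is replaced by $\nu_s$.
\end{proof}

\section{The linear-quadratic game with a non-Gaussian initial law}\label{lq}

The Riccati equations of the fully observed game are
\begin{equation}\label{ricc}
\begin{aligned}
\dot\Gamma&=\Gamma^2-\Gamma b-b^\top\Gamma,&\Gamma_T&=\bar q,\\
\dot\Lambda^0&=(\Lambda^0)^2+\Gamma\Lambda^0+\Lambda^0\Gamma-b^\top\Lambda^0-\Lambda^0(b+\bar b)-\Gamma\bar b,\qquad&\Lambda^0_T&=-\kappa\bar q .
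\end{aligned}
\end{equation}
They are solvable on $[0,T]$ if, for instance, $\kappa\le1$ and $\bar b_t$ is a multiple of the identity; see \cite{CP}.

\begin{thm}\label{lqthm}
Suppose that \eqref{ricc} has a solution on $[0,T]$, and let $\lambda$ be any law with finite second moment. Then Problem 4 has an equilibrium, it is unique in law, and
\[
\alpha_t=-\Gamma_t\bar\eta_t-\Lambda^0_t\bar\mu_t,\qquad d\bar\mu_t=(b_t+\bar b_t-\Gamma_t-\Lambda^0_t)\bar\mu_t\,dt+\sigma^0dW^0_t,\quad\bar\mu_0=\bar\lambda,
\]
where $\bar\eta_t=\E[X_t\mid\cF_t^{W^0,Z}]$.
\end{thm}

\begin{proof}
\emph{Step 1: completing the square.} Fix a flow. Let $(\chi,\zeta)$ be the square integrable solution, adapted to $W^0$, of the linear backward equation
\begin{equation}\label{chi}
d\chi_t=-\big((b_t-\Gamma_t)^\top\chi_t+\Gamma_t\bar b_t\bar\mu_t\big)dt+\zeta_t\,dW^0_t,\qquad\chi_T=-\kappa\bar q\bar\mu_T .
\end{equation}
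Apply It\^o's formula to $\frac12X\cdot\Gamma X+\chi\cdot X$. It shows that the cost is $\frac12\E\int_0^T|\alpha+\Gamma X+\chi|^2dt$ plus a constant that does not depend on the control.

Write $X=Y+\xi$, where $dY=bY\,dt+\sigma\,dW$ and $Y_0=X_0$. The process $\xi$ is adapted to $(\cF_t^{W^0,Z})$. Put $\tilde Z=Z-\int_0^\cdot H\xi\,ds=\int_0^\cdot HY\,ds+\theta$. The law of $(Y,\tilde Z)$ does not depend on the control. Let $\mathsf P$ be the law of $Y$. We claim that the conditional law of $Y$ given $\cF^{W^0,Z}_t$ is proportional to $\ell_t(y,\tilde Z)\mathsf P(dy)$, where
\[
\ell_t(y,z)=\exp\Big(\int_0^tHy_s\cdot dz_s-\frac12\int_0^t|Hy_s|^2ds\Big).
\]
To see this, stop when $|\xi|$ reaches $n$, and remove the drift $HX$ of $Z$ up to that time by Girsanov's theorem. This is allowed because the drift is bounded given $Y$. Under the new measure, $Y$ has law $\mathsf P$ and is independent of the stopped observations. Before the stopping time, the likelihood is $\ell_t(Y+\xi,Z)$, which is $\ell_t(Y,\tilde Z)$ times a factor that does not involve $Y$. Bayes' formula and $n\to\infty$ prove the claim.

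Thus $\bar\eta_t=\xi_t+\hat Y_t$ with $\hat Y_t=\E[Y_t\mid\cF_t^{\tilde Z}]$, and the law of $X_t-\bar\eta_t$ does not depend on the control. The cost therefore equals a constant plus
\begin{equation}\label{lqsquare}
\frac12\,\E\int_0^T|\alpha_t+\Gamma_t\bar\eta_t+\chi_t|^2dt .
\end{equation}

\emph{Step 2: the feedback is admissible.} Start from independent $X_0,W,W^0,\theta$, and define $Y,\tilde Z,\hat Y$ from them as above. Solve
\begin{equation}\label{xi}
d\xi_t=\big((b_t-\Gamma_t)\xi_t+\bar b_t\bar\mu_t-\chi_t-\Gamma_t\hat Y_t\big)dt+\sigma^0dW^0_t,\qquad\xi_0=0,
\end{equation}
and set $Z=\tilde Z+\int_0^\cdot H\xi\,ds$ and $\alpha=-\Gamma(\xi+\hat Y)-\chi$. These processes are adapted to $\cG_t=\cF_t^{W^0,\tilde Z}$. It suffices to show that $\xi$ is adapted to $(\cF_t^{W^0,Z})$. For then the two filtrations agree, $\alpha$ is admissible, and \eqref{lqsquare} vanishes.

Fix $M$, and let $P_M$ be the projection onto the centered ball of radius $M$. Let $\xi^0$ solve \eqref{xi} with $0$ in place of $\hat Y$. Given $\xi^n$, let $\hat Y_t^n$ be the mean of $y_t$ under the probability measure proportional to $\ell_t(y,Z-\int_0^\cdot H\xi^n ds)\,\mathsf P(dy)$, or zero if this mean is undefined. Let $\xi^{n+1}$ solve \eqref{xi} with $P_M\hat Y^n$ in place of $\hat Y$. Every $\xi^n$ is adapted to $(\cF_t^{W^0,Z})$.

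Let $\tau$ be the first time that $\E[\sup|Y|^2\mid\cG_t]\ge M^2$, with $\tau=\infty$ if there is none. Before $\tau$ we have $|\hat Y|\le M$, and hence $|\xi^n-\xi|\le C_M$. Put
\[
\rho^n_t=\mathcal E\Big(\int_0^\cdot H(\xi^n_s-\xi_s)\cdot d\theta_s\Big)_{t\wedge\tau},\qquad v^n_t=\E[(\rho^n_t-1)^2\mid\cG_t].
\]
Since the integrand is bounded, $\E v_t^n\le C_M\E\int_0^{t\wedge\tau}|\xi^n_s-\xi_s|^2ds$. On $\{t<\tau\}$, the ratio $\ell_t(Y,Z-\int_0^\cdot H\xi^nds)/\ell_t(Y,\tilde Z)$ is $\rho^n_t$ times a $\cG_t$-measurable factor. On that event, therefore,
\[
\hat Y^n_t-\hat Y_t=\frac{\E[(Y_t-\hat Y_t)(\rho^n_t-1)\mid\cG_t]}{\E[\rho^n_t\mid\cG_t]} .
\]
If $v^n_t\le\frac14$, the denominator is at least $\frac12$ and the right side has norm at most $2M\sqrt{v^n_t}$. Otherwise, use $|P_M\hat Y^n_t-\hat Y_t|\le2M$. In both cases $|P_M\hat Y^n_t-\hat Y_t|^2\le16M^2v^n_t$ on $\{t<\tau\}$. By \eqref{xi},
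\[
\E\big|\xi^{n+1}_{t\wedge\tau}-\xi_{t\wedge\tau}\big|^2\le C_M\int_0^t\E\big|\xi^n_{s\wedge\tau}-\xi_{s\wedge\tau}\big|^2ds .
\]
Iterating gives $\xi^n_t\to\xi_t$ in $L^2$ on $\{t<\tau\}$. Doob's inequality gives $\PP(\tau\le T)\to0$ as $M\to\infty$. So $\xi_t$ is a limit in probability of $\cF_t^{W^0,Z}$-measurable variables, as required.

\emph{Step 3: consistency.} By Steps 1 and 2, a control is optimal exactly when $\alpha=-\Gamma\bar\eta-\chi$. In an equilibrium, conditioning the state equation on $W^0$ gives
\[
d\bar\mu=\big((b+\bar b-\Gamma)\bar\mu-\chi\big)dt+\sigma^0dW^0 .
\]
By \eqref{ricc} and \eqref{chi}, the process $D=\chi-\Lambda^0\bar\mu$ has drift $(\Gamma+\Lambda^0-b^\top)D$ and terminal value zero. Uniqueness for linear backward equations gives $D=0$. This yields the stated formulas, and \eqref{xi} determines the law of the equilibrium.

Conversely, define $\bar\mu$ by the equation in the theorem. Then $\chi=\Lambda^0\bar\mu$ solves \eqref{chi}. The conditional mean $n$ of the optimally controlled state solves
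\[
dn=\big((b-\Gamma)n+(\bar b-\Lambda^0)\bar\mu\big)dt+\sigma^0dW^0,\qquad n_0=\bar\lambda .
\]
So does $\bar\mu$. Hence $n=\bar\mu$, and the conditional laws of this state form an equilibrium flow.
\end{proof}

\subsection*{Comparison with the literature}

For Gaussian $\lambda$, the feedback formula in Theorem \ref{lqthm} is the Separation Principle of \cite{CP}. For a single controller, the non-Gaussian case is treated by Bensoussan--Yam \cite{BY}, which is what prompted the question in \cite{CP}. The decomposition $X=Y+\xi$ is classical. Georgiou--Lindquist \cite{GL} review its history and explain why equality of the controlled and uncontrolled observation filtrations must be proved. Step 2 proves it for the equilibrium feedback using only a second moment of $\lambda$.

\end{document}
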